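# A Limitation on Reinforcement Learning with Symmetric Comparisons of States, and Where It Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinon, Jungers and Delvenne proved an exponential lower bound for Reinforcement Learning (RL) methods that observe each final state on its own, through a function invariant to permutations of its $n$ coordinates. We extend their interface to invariant functions of any $k$ sampled states and determine how far the limitation reaches. For every $k$, we construct problems that need exponentially many transitions in the horizon, while comparisons of $k+1$ states, or the same authors' toy hindsight method, solve them efficiently.

We also prove a converse. Consider the families that an unrestricted method solves with $n^4$ samples under every ordering of the coordinates. For $k=\lfloor\kappa\log_2 n\rfloor$ with fixed $0<\kappa<1$, their worst-case cost in interface calls is $\exp\big(n^{\min\{1,\,2-2\kappa\}+o(1)}\big)$. For $k>\log_2 n$, it is polynomial.

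## 1 Introduction

RL methods differ in what they extract from the states they visit. Proving that one way of using states is inefficient tells us which ingredients a general-purpose algorithm needs.

Sun et al. (2019) proved such a result for methods that see states only through the optimal value functions and policies of a family of problems. Pinon et al. (2025a) proved one for *black-box dynamics* methods. These evaluate a new state with an arbitrary function of that state and of a dataset of non-final states, provided the function treats coordinates symmetrically. Such methods need exponentially many calls on problems that a toy hindsight method solves easily. As possible remedies, the authors list universal value functions and inverse models, which take a future state as an additional input.

Other works also distinguish one state from two. Pinon et al. (2025b) prove a limitation on a Bayesian algorithm with universal value functions, under assumptions on its prior. In Block MDPs, regression on one state is insufficient for efficient episodic exploration under a cryptographic assumption (Golowich et al., 2024), whereas regression on two states suffices (Rohatgi & Foster, 2025). In supervised learning, Ng (2004) and Abbe & Boix-Adserà (2022) derive lower bounds from the symmetries of the learner.

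In this work, we ask how many states a symmetric method must examine together to remove the limitation. We keep the interface of Pinon et al. (2025a) and add one call, which evaluates a symmetric function on any $k$ sampled states, final or not. We call the resulting methods *of order $k$*. Order 2 is enough to solve their family. It includes distance-to-goal shaping, as well as inverse models and universal value functions whose first layer has a Gaussian initialization and is trained by stochastic gradient descent.

Our results go beyond theirs in two ways. First, the limitation holds at every order, and each order is exponentially stronger than the previous one. The efficient method is still their toy method, unchanged. In dimension $n$, the lower bound remains $2^{\Omega(n)}$ up to order $(\frac12-\epsilon)\log_2 n$, and remains superpolynomial up to order $\log_2 n-\log_2\log_2 n$.

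Second, we bound every limitation of this kind. Any method whose guarantee holds for all orderings of the coordinates can be simulated at order $k\ge2$, on arbitrary problems with real-valued states. When $k$ is a fixed fraction of $\log_2 n$, the logarithm of the number of calls matches our lower bound up to a factor $n^{o(1)}$. Above $\log_2 n$, the overhead is polynomial.

Section 2 fixes the notation and Section 3 defines the methods of order $k$. Section 4 states the results. Section 5 discusses ways around the limitation, and Section 6 concludes. The proofs are in Appendices A to C. Appendix D credits the techniques they use.

## 2 Preliminaries

**Notation** We write $[n]=\{1,\dots,n\}$, $\oplus$ for addition modulo 2, and $|z|$ for the number of ones in a binary vector. The logarithm $\log$ is in base 2.

An RL problem is a Markov Decision Process with horizon $H$, actions $\{0,1\}$ and rewards in $[0,1]$. Its states are pairs $s=(t,x)\in\{0,\dots,H\}\times\mathbb R^n$, where $t$ is the time step. We call $n$ the *dimension*. A state is *final* if $t=H$. The value of a policy is its expected total reward. A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the best value.

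A method *solves* a family of problems if, on each of them, it returns a $1/4$-optimal policy with probability at least $2/3$. Costs are counted in the worst case.

A permutation $p$ of the coordinates acts on states by $p(t,x)=(t,p(x))$. The *permuted copy* $p(M)$ of a problem $M$ is obtained by applying $p$ to all its states.

The *type* of vectors $x_1,\dots,x_j\in\mathbb R^n$ is the multiset of the $n$ columns of the matrix with rows $x_1,\dots,x_j$. Two tuples have the same type exactly when one permutation maps the first to the second.

An *unrestricted method* sees states in full. Each of its samples is an initial state or a transition from a non-final state it has already seen. We regard it as defined on all inputs: whatever it is shown, it respects its sample budget and returns a policy.

## 3 Formalization of RL methods of order $k$

**The formalism** The interface of Pinon et al. (2025a) stores the sampled states and gives the method *pointers* to them, which are consecutive integers. It also keeps a dataset $D$. There are four calls.

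- `Env_init`$(\mathcal F)$ samples $s_0$ and returns a pointer and $\mathcal F(s_0,D)$.
- `Env_step`$(\bar s,a,\mathcal F)$ takes a pointer $\bar s$ to a non-final state $s$ and samples a transition $(s,a,r,s')$. It returns $r$, a pointer to $s'$, and $f=\mathcal F(s',D)$. On request, it appends $(s,a,r,f)$ to $D$.
- `Env_eval_state`$(s,\mathcal F)$ returns $\mathcal F(s,D)$ for a state written by the caller.
- `Env_encode`$(s)$ returns a pointer to a state written by the caller.

Final states therefore never enter $D$. The method chooses $\mathcal F$ at each call. This function returns any number of reals and must be *invariant*: its output is unchanged when one permutation is applied to all the states in its input, including those in $D$.

We make explicit that `Env_encode` accepts only reachable non-final states. The original lower bound needs such a convention too. If a state with vector $(1,2,\dots,n)$ could be placed in $D$, an invariant function could use it to identify every coordinate.

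**Definitions** We add a fifth call.

- `Env_compare`$(\bar s_1,\dots,\bar s_j,\mathcal F)$ returns $\mathcal F(s_1,\dots,s_j,D)$, for an invariant $\mathcal F$.

**Definition 3.1.** A *method of order $k$* accesses the problem only through these five calls, with $j\le k$ in each comparison. The policy it returns receives a pointer to the current state and may use the same calls. The calls of this policy during one episode are added to the cost of the method.

**Interpretation and examples** The compared states may come from different trajectories. Memory, precision and computation are unlimited. In particular, a comparison can return the whole type of $k$ states by listing the columns in lexicographic order.

Order 1 corresponds to the black-box dynamics methods. Order 2 adds equality tests, inner products and $\ell_p$ distances. It thus allows visit counts, nearest-neighbor novelty bonuses, and kernel methods with invariant kernels. Order $k$ allows every invariant polynomial of degree at most $k$ in *all* the sampled states. Appendix C proves this last fact and the claim about neural networks made in the introduction.

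Our lower bounds count only sampled transitions. They hold even if all non-final states are shown in full to the method and to its policy. Our upper bounds count all calls, and use neither $D$, `Env_eval_state` nor `Env_encode`.

## 4 Main theorems: extent of the limitation

We first recall the toy method. It is Algorithm 3 of Pinon et al. (2025a) with one active feature, and is based on Hindsight Experience Replay (Andrychowicz et al., 2017).

> **The hindsight method.**
> 1. Sample $N$ trajectories with uniformly random actions.
> 2. Let $g$ be a sampled final state entered with the largest reward.
> 3. For each $t$, find a classifier $f^t$ of least empirical error for predicting $a_t$ from $(s_t,s_H)$. The allowed classifiers are $\mathbf 1(w\xi>0)$, where $w\in\mathbb R$ and $\xi$ is a single coordinate of $s_t$ or $s_H$.
> 4. Return the policy that plays $f^t(s_t,g)$.

It runs in time polynomial in $N$, $n$ and $H$.

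**Theorem 4.1.** *For every $k\ge1$ and $H\ge k+4$, there is an explicit family of RL problems, with horizon $H$ and binary states of dimension $n=(2^k+1)(H-2)+1$, such that:*

1. *On every permuted copy of every problem, the hindsight method with $N=O(k^2\log(n/\delta))$ returns an optimal policy with probability at least $1-\delta$.*
2. *Every method of order $k$ that solves the family samples at least $2^{H-2}/6-1$ transitions.*
3. *On every problem, one method of order $k+1$ returns an optimal policy with probability at least $1-\delta$, using $O(kH^2\log(H/\delta))$ calls.*

For $k=1$, this is the family of Pinon et al. (2025a), up to a permutation of the coordinates of each problem.

The proof is in Appendix A, and its idea is as follows. One branch of the problem leads to the goal for free. The other requires playing a hidden word $b$. Each bit $b_t$ has a block of coordinates indexed by $z\in\{0,1\}^k$, on which the goal reads $b_t\oplus z_1\oplus\dots\oplus z_k$. A failed attempt reads $a_t\oplus z_i$, for a random index $i$.

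A comparison that contains the goal has room for only $k-1$ failed attempts, so it misses some index $i$. Flipping $z_i$ in block $t$ then changes $b_t$ and fixes every other state in view. The hindsight method instead pools all its trajectories, and finds that the coordinate $z=0$ always equals $a_t$ on the second branch.

This construction hides about $n/2^k$ bits. One can hide nearly the square of that number, up to a constant fraction of $n$.

**Theorem 4.2.** *There is a constant $c_0$ with the following property. Let $n$ be large enough, let $1\le k\le\log n-\log\log n$, and put $d=\lfloor\log n\rfloor-k$. There is a family of RL problems with binary states of dimension $n$ and a horizon $H\le n$ satisfying*
$$H-2\ \ge\ \min\Big\{\frac n{40},\ 4^{d}\,2^{-c_0\sqrt{d\log d}}\Big\},$$
*such that:*

1. *On every permuted copy of every problem, the hindsight method with $N=O(H^2\log^2 n\,\log(n/\delta))$ returns an optimal policy with probability at least $1-\delta$.*
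2. *Every method of order $k$ that solves the family samples at least $2^{H-2}/6-1$ transitions.*

Here all the bits share one block of coordinates. The goals are obtained by a counting argument, so the family is not explicit.

**Simulation** The next theorem shows that the square cannot be improved. For $n,k\ge2$ and a sufficiently large absolute constant $C$, define $\Gamma(n,k)$ by
$$\log\Gamma(n,k)=\begin{cases}0&\text{if }2^k>n,\\[2pt] C\,k\,n^{1/\lfloor k/2\rfloor}\,\min\{n,\ n^2/4^k\}\,\log^3n&\text{otherwise.}\end{cases}$$
The factor $n^{1/\lfloor k/2\rfloor}$ is bounded when $k$ is proportional to $\log n$.

**Theorem 4.3.** *Let $n,k\ge2$ and $\eta,\delta\in(0,1)$. Let $A$ be an unrestricted method that uses at most $T$ samples. There is a method $A'$ of order $k$ that makes at most*
$$\Gamma(n,k)\cdot\mathrm{poly}\big(n,H,T,1/\eta,\log(1/\delta)\big)$$
*calls and has the following guarantee on every problem $M$ of dimension $n$ and horizon $H$. If $A$ returns an $\varepsilon$-optimal policy with probability at least $2/3$ on every permuted copy of $M$, then $A'$ returns an $(\varepsilon+\eta)$-optimal policy on $M$ with probability at least $1-\delta$.*

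The proof is in Appendix B. The method $A'$ keeps a linear basis of the states it has met. It lists the matrices that agree with all comparisons of $k$ basis states, and runs $A$ on each candidate. The main step is to bound the length of this list. The theorem bounds calls, and does not bound the time needed to compute the list when $2^k\le n$.

**The worst-case cost** Call a family of dimension $n$ and horizon $H\le n$ *easy* if some unrestricted method with at most $n^4$ samples returns an optimal policy, with probability at least $2/3$, on every permuted copy of every member. Let $Q(n,k)$ be the least number such that every easy family is solved by some method of order $k$ within that many calls.

**Corollary 4.4.** *For every fixed $\kappa\in(0,1)$, as $n\to\infty$,*
$$\log Q\big(n,\lfloor\kappa\log n\rfloor\big)=n^{\min\{1,\ 2-2\kappa\}+o(1)}.$$
*Moreover, $Q(n,k)$ is superpolynomial in $n$ for $k\le\log n-\log\log n$, and polynomial for $k>\log n$. The lower bounds hold on families that the hindsight method solves in polynomial time.*

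## 5 RL methods avoiding the limitation

**Functions of several states.** Taking a future state as input does not remove the limitation by itself. An inverse model or a universal value function that can be trained through comparisons of bounded order remains subject to Theorem 4.1.

**Statistics computed coordinate by coordinate.** The hindsight method sums a score over all trajectories separately for each coordinate, then selects the best coordinate. Decision trees, $\ell_1$ regularization and Adam also apply nonlinear operations to such sums. Our lower bounds do not cover them, and we make no claim about their success.

**Comparisons of logarithmic order.** By Theorem 4.3, order $\lfloor\log n\rfloor+1$ matches any method whose guarantee is independent of the ordering of the coordinates, up to a polynomial number of calls and an arbitrarily small loss of value.

## 6 Conclusion

The limitation on black-box dynamics methods persists when several states can be compared symmetrically. Its exponent stays at $n^{1+o(1)}$ for orders $\kappa\log n$ with $0<\kappa\le1/2$. It then decreases as $n^{2-2\kappa+o(1)}$, and the limitation disappears above $\log n$.

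Like the original result, our lower bounds use an interface that keeps final states out of the dataset. Two quantitative questions remain open. One is the exact exponent for bounded $k$. The other is the point at which the cost becomes polynomial, within the window of width $\log\log n$ below $\log n$.

## A Proofs of the lower bounds

We use Hoeffding's inequality and the Sauer–Shelah lemma (see Shalev-Shwartz & Ben-David, 2014). A set $U\subseteq\{0,1\}^B$ *shatters* $S\subseteq[B]$ if its projection on $S$ is all of $\{0,1\}^S$. The lemma states that if $U$ shatters no set of size greater than $V$, then $|U|\le\sum_{i\le V}\binom Bi\le(B+1)^V$.

### A.1 The common construction

Let $L=H-2$ and let $J$ be a finite set. We will choose a goal $g_b\in\{0,1\}^J$ for each word $b\in\{0,1\}^L$. We will also choose a distribution $K(u)$ on $\{0,1\}^J$ for each $u\in\{0,1\}^L$. These distributions do not depend on $b$.

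The problem $M_b$ has state vectors $(c,u,y)\in\{0,1\}\times\{0,1\}^L\times\{0,1\}^J$, possibly padded with zero coordinates. It starts at the zero vector.

- At step $0$, the bit $c$ is drawn uniformly.
- At step $t\in[L]$, the action is written in $u_t$ if $c=1$. The vector is unchanged if $c=0$.
- At step $H-1$, if $c=0$ or $u=b$, the reward is 1 and the final vector is $(0,0,g_b)$. Otherwise the final vector is $(0,0,y)$ with $y\sim K(u)$.

All other rewards are zero. Every policy has value at least $1/2$, and playing $b$ has value 1.

A *failure vector* is a vector in the support of some $K(u)$. We need two conditions.

**(I)** For all failure vectors $y^1,\dots,y^i$ with $0\le i\le k-1$, the type of $(g_b,y^1,\dots,y^i)$ does not depend on $b$.

**(II)** There are $\gamma\ge2^{1-L}$ and $j_1,\dots,j_L\in J$ such that $g_b(j_t)=b_t$ for all $b$ and $t$. Moreover, for $u$ uniform, $y\sim K(u)$, and every $j\ne j_t$,
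$$\Pr[y(j_t)=u_t]\ \ge\ \gamma+\max\big\{\tfrac12,\ \Pr[y(j)=u_t]\big\}.$$

Lemma A.1 below derives claim 2 of both theorems from (I). Lemma A.2 derives claim 1 from (II), with $N=O(\gamma^{-2}\log(n/\delta))$.

### A.2 Proof of Theorem 4.1

Take $J=[L]\times\{0,1\}^k$ and
$$g_b(t,z)=b_t\oplus z_1\oplus\dots\oplus z_k .$$
To sample from $K(u)$, draw an index $i\in[k]$ uniformly and set $y(t,z)=u_t\oplus z_i$ for all $(t,z)$.

*Condition (I).* Given at most $k-1$ failure vectors, choose an index $i$ that none of them uses. Let $e_i$ be the $i$th unit vector. The permutation $(t,z)\mapsto(t,z\oplus b_te_i)$ fixes these failure vectors and maps $g_0$ to $g_b$.

*Condition (II).* Take $j_t=(t,0)$. The probability that $y(t',z)=u_t$ is $1/2$ if $t'\ne t$, and $1-|z|/k$ if $t'=t$. So we can take $\gamma=1/\max\{k,2\}$. This is at least $2^{1-L}$ because $L\ge k+2$.

*Claim 3.* For each word $u\in\{0,e_1,\dots,e_L\}$, run $O(k\log(H/\delta))$ episodes that play $u$. The type of $s_1$ reveals $c$. Each episode has $c=0$ with probability $1/2$. If $u\ne b$, it produces each of the $k$ failure vectors of $u$ with probability $1/(2k)$.

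By a union bound, with probability at least $1-\delta$ one of two cases occurs. Either we obtain a reward with $c=1$, which identifies $b$. Or we obtain pointers to $g_b$ and to all failure vectors of all these words. In the second case, we remove duplicates by pairwise comparisons.

Let $y^1,\dots,y^k$ be the failure vectors of the word $0$, in any order. One comparison of order $k+1$ gives
$$|g_b\oplus y^1\oplus\dots\oplus y^k|=2^k|b| .$$
Among the failure vectors of $e_t$, the one with the same index as $y^1$ is at Hamming distance $2^k$ from $y^1$. The others are at distance $L2^{k-1}>2^k$. Pairwise comparisons therefore identify it. Substituting it for $y^1$ above gives $2^k|b\oplus e_t|$, which is smaller than $2^k|b|$ exactly when $b_t=1$.

This determines $b$. There are $O(kH\log(H/\delta))$ episodes, each costing $O(H)$ calls, and $O(kH)$ further comparisons. ∎

### A.3 Proof of Theorem 4.2

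Set
$$m=\lfloor\log n\rfloor-1,\qquad m'=\min\Big\{m,\ 2d-\big\lceil\sqrt{4d\ln(4d+2)}\,\big\rceil\Big\},\qquad L=\lceil2^{m'}/10\rceil .$$
Then $d=m-k+1$ and $n/4<2^m\le n/2$. Also $d\ge\log\log n-1$, so $d$ is large when $n$ is. Hence, for large $n$, the number $L$ satisfies the bound in the theorem, $L+2\le n$, and $1+L+2^m\le n$. Furthermore $L=\Omega(\log^{3/2}n)$, which gives $2^L\ge2mL$.

*Many functions with equal sums on subcubes.* To each $h:\{0,1\}^{m'}\to\{0,1\}$, associate the numbers
$$\sum_w h(w)\prod_{i\in S}w_i,\qquad S\subseteq[m'],\quad |S|\le m'-d .$$
By Hoeffding's inequality and $m'\le2d$, the number of such sets $S$ is at most
$$2^{m'}\exp\Big(-\frac{2(d-m'/2)^2}{m'}\Big)\le\frac{2^{m'}}{4d+2}\le\frac{2^{m'}}{2m'+2}.$$
Each sum takes at most $2^{m'+1}$ values, so there are at most $2^{2^{m'-1}}$ possible lists. Some list is therefore shared by a set $\mathcal C$ of at least $2^{2^{m'-1}}$ functions.

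The indicator of a subcube that fixes at most $m'-d$ variables is a polynomial of degree at most $m'-d$. All functions in $\mathcal C$ thus have the same sum on any such subcube.

The binary entropy of $1/10$ is below $0.47$, so
$$\sum_{i\le L-1}\binom{2^{m'}}{i}\le2^{0.47\cdot2^{m'}}<|\mathcal C| .$$
By the Sauer–Shelah lemma, there are distinct points $w^1,\dots,w^L$ and, for each $b$, a function $h_b\in\mathcal C$ with $h_b(w^t)=b_t$ for all $t$.

*The family.* Take $J=\{0,1\}^m$, and write its elements as $z=(w,v)$ with $w\in\{0,1\}^{m'}$. Define
$$g_b(w,v)=h_b(w)\oplus v_1\oplus\dots\oplus v_{m-m'},\qquad j_t=(w^t,0).$$
To sample from $K(u)$, draw $(i,\tau)\in[m]\times[L]$ uniformly and set
$$y(z)=u_\tau\oplus z_i\oplus(j_\tau)_i\quad\text{for all }z .$$
Pad the states to dimension $n$.

*Condition (I).* Each failure vector depends on a single variable $z_i$. The values of at most $k-1$ of them thus partition $J$ into subcubes that fix at most $k-1$ variables. It suffices to show that the sum of $g_b$ on each such subcube is independent of $b$.

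If a variable of $v$ is free, the sum is half the size of the subcube. Otherwise, the subcube fixes all of $v$ and at most $k-1-(m-m')=m'-d$ variables of $w$. The sum is then independent of $b$ because $h_b\in\mathcal C$.

*Condition (II).* We have $g_b(j_t)=b_t$. Given $\tau\ne t$, the bit $y(z)$ is independent of $u_t$. Given $\tau=t$, it equals $u_t$ with probability $1-|z\oplus j_t|/m$. Therefore
$$\Pr[y(z)=u_t]=\frac12+\frac1L\Big(\frac12-\frac{|z\oplus j_t|}{m}\Big).$$
Since $m\ge2$, we can take $\gamma=1/(mL)$, which is at least $2^{1-L}$. ∎

### A.4 The two lemmas

**Lemma A.1.** *Under (I), a method of order $k$ that solves $\{M_b\}$ samples at least $2^L/6-1$ transitions, even if all non-final states are shown in full.*

*Proof.* Suppose the method and its policy sample at most $q$ transitions. A *run* consists of the training followed by one episode of the returned policy.

Define a reference problem $M_*$ with the same dynamics before the last step. At the last step, it gives reward 1 and $g_0$ if $c=0$. If $c=1$, it gives reward 0 and $y\sim K(u)$, whatever $u$ is. Stop the run on $M_*$ if it tries to exceed the budget $q$. Let $W$ be the set of words $u$ from which this run takes a last transition with $c=1$. Counting the final episode, $|W|\le q+1$.

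Couple the runs on $M_*$ and $M_b$ by using the same random choices. We claim that the method receives identical answers until a last transition is taken with $c=1$ and $u=b$.

We argue by induction on the calls. Before such a transition, the rewards, pointers, datasets and stored states agree, with one exception: final states reached with $c=0$ carry $g_0$ in one run and $g_b$ in the other. The reachable non-final states are the same in both problems, so `Env_encode` behaves identically.

An evaluation that involves none of the exceptional states has the same input in both runs. An evaluation that involves one has at most $k-1$ failure vectors among its arguments. By (I), some permutation of $J$ fixes those vectors and maps $g_0$ to $g_b$. Extend it by the identity outside $J$. It fixes every reachable non-final state, because these vanish on $J$, and so it fixes $D$. It thus maps the input in one run to the input in the other. Invariance gives the same answer, which proves the claim.

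On $M_b$, the final episode can therefore earn a reward with $c=1$ only if $b\in W$. The distribution of $W$ does not depend on $b$. Averaged over a uniform $b$, the expected value of the returned policy is at most
$$\tfrac12+(q+1)2^{-L}.$$
A method that solves the family achieves at least $\frac23\cdot\frac34+\frac13\cdot\frac12=\frac12+\frac16$. Hence $q+1\ge2^L/6$. ∎

**Lemma A.2.** *Under (II), the hindsight method with $N\ge32\gamma^{-2}\ln\big(4(2n+1)L/\delta\big)$ returns an optimal policy with probability at least $1-\delta$, on every permuted copy of every $M_b$.*

*Proof.* On binary inputs, each allowed classifier equals a coordinate or the constant 0. There are at most $2n+1$ such functions. Fix $t\in[L]$, and compare coordinate $j_t$ of $s_H$ with any other one.

Given $c=0$, both have accuracy $1/2$.

Given $c=1$, suppose first that the final vector were always drawn from $K(u)$. The constant, the coordinates of $s_t$, and the coordinates of $s_H$ outside $J$ would have accuracy $1/2$. By (II), coordinate $j_t$ would lead every rival by at least $\gamma$. The true dynamics differs only when $u=b$. This event has probability $2^{-L}$, and coordinate $j_t$ is correct on it. The true lead is therefore at least $\gamma-2^{-L}\ge\gamma/2$.

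Overall, the lead is at least $\gamma/4$. By Hoeffding's inequality and a union bound, all empirical accuracies for $t\in[L]$ deviate from their means by less than $\gamma/8$, except with probability
$$2(2n+1)L\,e^{-N\gamma^2/32}\le\delta/2 .$$
The method then selects $j_t$ at each step $t\in[L]$.

It also selects the goal $g_b$, except with probability at most $2^{-N}\le\delta/2$. Its policy then plays $g_b(j_t)=b_t$, which is optimal. The argument does not depend on the ordering of the coordinates. ∎

## B Proof of the simulation theorem

### B.1 Proof of Theorem 4.3

Let $x_1,\dots,x_j\in\mathbb R^n$ with $j\le n$. A *candidate* is a $j\times n$ matrix $X$, taken up to the order of its columns, in which every set of at most $k$ rows has the same type as the corresponding vectors $x_i$. The true matrix is a candidate.

If $2^k\le n$, the list of candidates is determined by at most $n^k$ comparisons. Lemma B.1 bounds its length by a number $\Lambda$. If $2^k>n$, Lemma B.2 finds the true matrix with at most $n^2$ comparisons, and we set $\Lambda=1$. We fix an arbitrary column order for each candidate.

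*Reconstructing states.* The method $A'$ keeps pointers to states with linearly independent vectors $x_1,\dots,x_j$, starting from $j=0$.

For a sampled state $(t,x)$, at most $n+1$ comparisons of order 2 give $t$, $\langle x,x\rangle$ and all the $\langle x,x_i\rangle$. With the Gram matrix of the basis, these determine the orthogonal projection $\sum_i\lambda_ix_i$ of $x$ on the span. They also determine whether $x$ lies in the span. For a candidate $X$ with rows $X_i$, define
$$\phi_X(t,x)=\Big(t,\ \sum_i\lambda_iX_i\Big).$$
The true candidate $X^*$ has rows $p(x_i)$ for some permutation $p$. Thus $\phi_{X^*}=p$ on the span.

*The method.* Put
$$R=\big\lceil\log_3(3(n+1)/\delta)\big\rceil,\qquad E=\big\lceil2H^2\eta^{-2}\ln(6(n+1)\Lambda R/\delta)\big\rceil .$$
A *phase* starts by computing the list of candidates. For each candidate $X$, it then repeats two steps $R$ times.

1. Run $A$, showing it $\phi_X(s)$ in place of each sampled state $s$. Let $\pi$ be its output.
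2. Estimate the value of the policy $\pi\circ\phi_X$ from $E$ fresh episodes.

As soon as a sampled vector falls outside the span, $A'$ adds it to the basis and starts a new phase. When a phase finishes, $A'$ returns the policy with the best estimate. There are at most $n+1$ phases.

*Correctness.* Condition on the history at the start of a phase. This fixes the list and $p$. Consider two experiments that use the same random choices as the phase and are never interrupted.

The first experiment simply carries the phase to its end. By Hoeffding's inequality, all its estimates are within $\eta/2$ of the values of the policies $\pi\circ\phi_X$, except with probability $\delta/(3(n+1))$.

The second experiment also replaces $\phi_{X^*}$ by $p$. Its $R$ runs for $X^*$ are independent runs of $A$ on $p(M)$. One of them returns an $\varepsilon$-optimal policy, except with probability $3^{-R}\le\delta/(3(n+1))$. Their estimates are all accurate to $\eta/2$, except with probability $\delta/(3(n+1))$. Outside these events, some estimate is at least $V^*-\varepsilon-\eta/2$, where $V^*$ is the optimal value.

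If the actual phase finishes, every sampled vector lies in the span, so the phase coincides with both experiments. Outside the three exceptional events, the returned policy then has value at least $V^*-\varepsilon-\eta$.

Each phase therefore finishes with a worse policy with probability at most $\delta/(n+1)$. A union bound over the phases proves the guarantee.

*Cost.* Apart from computing the list, a phase makes at most $\Lambda R\,(T+E(H+1))(n+2)$ calls. The returned policy makes at most $H(n+1)$ calls in an episode. When $2^k\le n$, both $n^k$ and $\Lambda(1+\ln\Lambda)$ are at most $\Gamma(n,k)$ for $C$ large enough. When $2^k>n$, all terms are polynomial. ∎

### B.2 Counting and finding the candidates

**Lemma B.1.** *If $k\ge2$ and $2^k\le n$, the number of candidates is at most some $\Lambda$ with*
$$\log\Lambda=O\big(k\,n^{1/\lfloor k/2\rfloor}\min\{n,\ n^2/4^k\}\log^3n\big).$$

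*Proof.* In row $i$, all candidates use the same set of at most $n$ values. Encode a column by the bits "entry $i$ equals $\alpha$", for each row $i$ and each of its values $\alpha$. This encoding is injective and uses $B\le n^2$ bits. Any $k$ bits involve at most $k$ rows.

The candidates thus become distinct multisets of $n$ points of $\{0,1\}^B$ with equal marginals on every set of at most $k$ bits. In particular, a polynomial of degree at most $k$ has the same sum over every candidate. Let $U$ be the set of points that occur in some candidate. The proof has three steps.

**1. The set $U$ is small.** Put $\ell=\lfloor k/2\rfloor$. Suppose that $U$ shatters a set $S$ with $\binom{|S|}{\ell}>n$, and fix a candidate $\mu$. By counting dimensions, some nonzero multilinear polynomial $\psi$ of degree at most $\ell$ in the variables of $S$ vanishes on all points of $\mu$.

The polynomial $\psi^2$ has degree at most $k$, so its sum over every candidate is zero. Hence $\psi$ vanishes on $U$, and so on all of $\{0,1\}^S$. This is impossible for a nonzero multilinear polynomial.

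A shattered set with $|S|\ge\ell$ therefore satisfies $(|S|/\ell)^\ell\le\binom{|S|}{\ell}\le n$. The Sauer–Shelah lemma gives
$$\log|U|\le\ell\,n^{1/\ell}\log(n^2+1).\tag{1}$$

**2. Distinct candidates are far apart.** Let $\mu\ne\nu$ be candidates. Let $S$ be a minimal set of bits on which their marginals differ, so that $|S|\ge k+1$. Let $\Delta:\{0,1\}^S\to\mathbb Z$ be the difference of the marginal counts.

By minimality, $\Delta(z)+\Delta(z\oplus e_i)=0$ for all $z$ and all $i\in S$. So $\Delta$ is a nonzero integer multiple of $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. Since $\sum_z|\Delta(z)|\le2n$, we obtain
$$|S|\le1+\log n,\qquad\big|\mathbb E_\mu\chi_S-\mathbb E_\nu\chi_S\big|\ge\frac{2^{|S|}}n\ge2\rho,\qquad\text{where }\rho=\frac{2^k}n.\tag{2}$$
Here $\mathbb E_\mu$ is the average over the $n$ points of $\mu$.

**3. A short sample identifies a candidate.** There are at most $G=(n^2+1)^{1+\log n}$ sets $S$ of size at most $1+\log n$. Draw $N_0=\lceil2\rho^{-2}\ln(4G)\rceil$ independent uniform points from a candidate $\mu$. By Hoeffding's inequality, the probability that the sample average of some such $\chi_S$ differs from $\mathbb E_\mu\chi_S$ by $\rho$ or more is at most $2Ge^{-N_0\rho^2/2}\le1/2$.

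Each candidate thus has a sequence in $U^{N_0}$ for which all these errors are below $\rho$. By (2), no sequence serves two candidates. There are therefore at most $|U|^{N_0}$ candidates, and trivially at most $|U|^n$. The lemma follows from (1) and $N_0=O\big((n^2/4^k)\log^2n\big)$. ∎

**Lemma B.2.** *If $2^k>n$, the type of $j\le n$ stored vectors can be found with at most $n^2$ comparisons of order $k$.*

*Proof.* We add the rows one at a time. The first needs one comparison. Suppose the type of $x_1,\dots,x_{i-1}$ is known. For each distinct column $z$ of these rows, we must find the multiset of values of $x_i$ on the coordinates carrying $z$.

Start from the set of distinct columns not yet treated. While it has at least two elements, choose a row on which they differ, and keep those with a least frequent value among the values present. The set stays nonempty and is at least halved. After choosing a set $S$ of at most $\lfloor\log n\rfloor\le k-1$ rows, a single column $z$ remains.

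Compare $x_i$ with the rows in $S$. This gives the multiset of values of $x_i$ on all coordinates whose column agrees with $z$ on $S$. Every such column other than $z$ has already been treated. Subtracting their contributions gives the multiset for $z$. Each row thus costs at most $n$ comparisons. ∎

### B.3 Proof of Corollary 4.4

On the families of Theorem 4.2, the hindsight method with $\delta=1/3$ uses $O(n^3\log^3n)$ samples. These families are therefore easy for large $n$.

If $k=\lfloor\kappa\log n\rfloor$, then $4^d=\Theta(n^{2-2\kappa})$ and $2^{c_0\sqrt{d\log d}}=n^{o(1)}$. This gives the lower bound in the formula. For every $k\le\log n-\log\log n$, the proof of Theorem 4.2 gives $H=\Omega(\log^{3/2}n)$, so $Q(n,k)$ is superpolynomial.

For the upper bounds, apply Theorem 4.3 with $T=n^4$, $\varepsilon=0$, $\eta=1/4$ and $\delta=1/3$. For fixed $\kappa$,
$$\log\Gamma\big(n,\lfloor\kappa\log n\rfloor\big)=O\big(n^{\min\{1,\,2-2\kappa\}}\log^4n\big).$$
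For $k>\log n$, we have $\Gamma(n,k)=1$. ∎

## C RL methods implemented with comparisons

**Proposition C.1.** *Suppose a method and its policy use state vectors only in the following two ways.*

1. *They compute products $Wx$, for finitely many matrices $W$ initialized independently with i.i.d. centered Gaussian entries.*
2. *They perform updates $W\leftarrow\beta W+\sum_i\theta_ix_i^\top$, where the $x_i$ are sampled vectors. The scalar $\beta$ and the vectors $\theta_i$ are computed from earlier products, time steps, actions, rewards and independent randomness.*

*If the matrices are not otherwise read, a method of order 2 reproduces the distribution of this method's behavior, with the same number of transitions.*

*Proof.* At any time, each matrix has the form $W=\beta'W_0+\sum_i\theta_i'x_i^\top$ with known coefficients. Thus
$$Wx=\beta'W_0x+\sum_i\theta_i'\langle x_i,x\rangle .$$
Comparisons provide the inner products, so it remains to generate $W_0x$.

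Write $x$ as its projection on the span of the earlier vectors plus an orthogonal part $x^\perp$. The image of the projection follows from earlier products. Given the past, $W_0x^\perp$ has independent centered Gaussian entries of variance $\sigma^2\|x^\perp\|^2$, where $\sigma^2$ is the initial variance. The coefficients of the projection and $\|x^\perp\|$ depend only on inner products. The simulating method can therefore draw $W_0x$ itself. ∎

Stochastic gradient descent on a fully connected first layer has this form, with or without weight decay. The later layers may be arbitrary. A network with several state inputs has one matrix for each input. The proposition thus covers inverse models and universal value functions trained in this way, including with hindsight relabeling.

Finally, the invariant polynomials in any number of vectors are generated by the homogeneous power sums $\sum_{j\in[n]}x_1(j)\cdots x_i(j)$, where vectors may be repeated (Weyl, 1939). A polynomial of degree at most $k$ needs only those with $i\le k$. Each of these is one comparison of order $k$.

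## D Comparison with earlier techniques

The two branches and the hidden word in Appendix A come from Pinon et al. (2025a), who build on Sun et al. (2019). In their proof, permutations make all failed outcomes look alike. In ours, permutations exchange the possible goals while fixing whichever failed outcomes are compared with them.

The parity pattern in Theorem 4.1 and in step 2 of Lemma B.1 is classical in the theory of null designs (Frankl & Pach, 1983). For binary vectors, the fact that $\lfloor\log n\rfloor+1$ rows at a time determine the type follows from Kemper et al. (2020). Lemma B.2 uses the halving and peeling idea of Wigderson & Yehudayoff (2016), and we do not claim it as new.

Functions with prescribed sums on subcubes, and the device of adding parity variables, belong to the study of correlation immunity (see Canfield et al., 2009; Potapov, 2019). Vershynin (2024) studies when marginals of up to almost half the variables fail to determine a Boolean function.

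Step 3 of Lemma B.1 is Maurey's sampling argument (Pisier, 1981). Step 1 is what lets us apply it to arbitrary real matrices, whose columns lie in no small set given in advance. Proposition C.1 is the rotation-invariance argument of Ng (2004), written for the interface.
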